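\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\Cp}{\mC_{\geq 0}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\CP}{\mathsf{C}_{=}\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\SP}{\#\mathsf{P}}
\newcommand{\Nu}{\mathrm{NU}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A complexity threshold for the $\nu$-metric]{A sharp complexity
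threshold for the $\nu$-metric of delay plants over $H^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sasane extended Vinnicombe's $\nu$-metric to stabilizable plants over
$H^\infty$, one aim being a distance that is practical to compute. We
determine a limit to this aim. Fix a scalar stabilizable plant with
commensurate delays and rational data, and let $\mu_\infty$ be the optimal
stability margin of its high-frequency part. Perturb its coprime factors
by a finite sum of delays behind a first-order lag, with data written in
binary and with polynomially bounded gains, delays and conditioning.
Suppose that the norm term of the $\nu$-metric is known to be at most a
fixed $\delta<1$, so that the distance is either at most $\delta$ or
equal to $1$. If $\delta<\mu_\infty$, two $\NP$ queries decide which. If
$\delta>\mu_\infty$, the question is complete for the exact counting class
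$\CP$, and under the strong exponential time hypothesis a frequency sweep
has the optimal exponent in the bandwidth. For Sasane's example
$e^{-sT}s/(s-a)$, the threshold is $1/\sqrt2$.
\end{abstract}

\maketitle

\section{Introduction}

In robust stabilization, a controller $C$ is designed for a nominal plant
$P_0$ and then connected to a different plant $P$. The quality of the
design is measured by the stability margin
$\mu_{P_0,C}=\|H(P_0,C)\|_\infty^{-1}$, where
$$
H(P_0,C)=\begin{bmatrix}P_0\\ 1\end{bmatrix}(1-CP_0)^{-1}
\begin{bmatrix}-C&1\end{bmatrix}.
$$
For rational plants, Vinnicombe's $\nu$-metric \cite{Vin} bounds the
margin lost in passing from $P_0$ to $P$. Much of its appeal comes from
its simple form. It consists of
\begin{enumerate}
\item a norm term, which is a supremum over frequency, and
\item an index condition, which asks that a winding number be zero.
\end{enumerate}
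The distance is the norm term if the index condition holds, and is $1$
otherwise.

Building on the framework of Ball and Sasane \cite{BalSas}, Sasane
\cite{Sas} extended this formula to all stabilizable plants over
$H^\infty$; see also \cite{FreSas}. The extension is denoted by
$d_\nu^\infty$. Suitability for computation is one of the three
requirements set out in \cite{Sas}, and Section~4 there illustrates it
with the delay plant
\begin{equation}\label{eq_example}
P_0(s)=e^{-sT}\frac{s}{s-a}.
\end{equation}

In this article we ask how far this requirement can be met. We fix a
scalar nominal plant with commensurate delays, such as \eqref{eq_example},
and add to its coprime factors a perturbation
$(1+\theta s)^{-1}\sum_k a_ke^{-\tau_ks}$. The data are rational and
written in binary. The gains, the delays and the conditioning are
polynomially bounded, but the bandwidth $1/\theta$ may be exponentially
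large. We grant that the norm term is at most a fixed $\delta<1$, so that
only the index condition remains to be checked.

The difficulty of this check changes abruptly at the optimal stability
margin $\mu_\infty$ of the high-frequency part of $P_0$
(Theorem~\ref{thm_main}). For $\delta<\mu_\infty$, two $\NP$ queries
suffice. For $\delta>\mu_\infty$, the check is $\CP$-complete, and so it
lies outside the polynomial hierarchy unless the hierarchy collapses. It
follows that, barring a collapse, $(1-\mu_\infty)/2$ is the infimum of
the additive errors within which $d_\nu^\infty(P_0,P)$ can be computed in
polynomial time with an $\NP$ oracle (Corollary~\ref{cor_approx}). For
\eqref{eq_example} with only the numerator perturbed, the jump is from
polynomial time to $\CP$-completeness.

If the coprime factors of $P_0$ are continuous at infinity, as they are in
Vinnicombe's setting, then $\mu_\infty=1$ and there is no hard range. Thus
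the hard range appears only for nominal plants of the kind that the
extension to $H^\infty$ was made for. It is not caused by ill
conditioning: in our hard instances, the relevant curve stays at a
constant distance from the origin.

The closest earlier lower bounds that we know of are the following.
Plaisted \cite{Pla} encoded Boolean formulas in sparse polynomials, and
showed that detecting a root on the unit circle is $\NP$-hard. Toker and
\"Ozbay \cite{TokOzb} proved $\NP$-hardness of robust stability problems
with several uncertain delays. Chou and Ko \cite{ChoKo} related $\SP$ to
the winding numbers of arbitrary polynomial-time computable curves, and
B\"urgisser and Jindal \cite{BurJin} showed that counting real roots of
polynomials given by straight-line programs is $\SP$-hard. We borrow from
\cite{Pla} the idea of encoding assignments as frequencies, and from
\cite{ChoKo} the idea of counting witnesses by loops. The new points are
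that such loops can be realized by a short sum of delays within a
prescribed chordal distance of a fixed plant, and that the critical
distance is a stability margin. On the algorithmic side, the index
condition is usually checked by sampling the frequency axis, as in the
recent work \cite{GSR}. We show that, above the threshold and under the
strong exponential time hypothesis, the linear dependence of this method
on the bandwidth cannot be improved to a smaller power.

The remaining sections are as follows:
\begin{enumerate}
\item Section~\ref{sec_recap} recalls $d_\nu^\infty$ and formulates the
computational problem.
\item Section~\ref{sec_main} proves the upper and lower bounds.
\item Section~\ref{sec_example} specializes them to plants with one
delay, including \eqref{eq_example}.
\end{enumerate}

\section{Recap of the $\nu$-metric and the computational setup}
\label{sec_recap}

\subsection{Notation}
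$\mD$ is the open unit disk, $\mT$ is its boundary, and $\Cp$ is the
closed right half plane. We identify the open half plane with $\mD$ by
means of $b(s)=(s-1)/(s+1)$. Vectors carry the Euclidean norm. For nonzero
$x,y\in\mC^2$, the angle $\angle(x,y)\in[0,\pi/2]$ is given by
$$
\cos\angle(x,y)=\frac{|x^*y|}{|x||y|},\qquad
\sin\angle(x,y)=\frac{|\det(x,y)|}{|x||y|}.
$$

\subsection{The distance $d_\nu^\infty$}
We need only the defining formula from \cite{Sas}, in the scalar case.

\begin{definition}\label{def_nu}
For $j=1,2$, let $P_j=N_j/D_j$ be a coprime factorization over $H^\infty$,
normalized so that $G_j=(N_j,D_j)^\top$ has norm $1$ almost everywhere on
$\mT$. Suppose that on some annulus $\rho<|z|<1$ the function
$G_1(z)^*G_2(z)$ is bounded away from $0$, and has winding number $0$ on
the circles $|z|=r$. Then
$d_\nu^\infty(P_1,P_2):=\|\det(G_1,G_2)\|_\infty$. Otherwise
$d_\nu^\infty(P_1,P_2):=1$.
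\end{definition}

\subsection{The nominal plant}\label{subsec_nominal}
Fix a rational $T>0$. Let $\calA$ be the ring of finite sums
$\sum_{j\geq0}A_j(s)e^{-jTs}$, where each $A_j\in\mQ(s)$ is proper and has
no poles in $\Cp$. Fix
$$
G_0=(N_0,D_0)^\top\in\calA^2\quad\text{with}\quad\inf_{\Cp}|G_0|>0.
$$
We do not assume that $G_0$ is normalized. Replacing each $A_j(s)$ by
$A_j(\infty)$ and $e^{-Ts}$ by $z$ gives
$\Gamma=(N_\infty,D_\infty)^\top\in\mQ[z]^2$, and
\begin{equation}\label{eq_asymptotic}
G_0(s)-\Gamma(e^{-Ts})\to0\quad\text{as }|s|\to\infty\text{ in }\Cp.
\end{equation}
Hence $\Gamma$ has no zeros in $\overline\mD$. We assume that
$D_\infty\not\equiv0$. The {\em nominal plant} is $P_0=N_0/D_0$, and its
{\em high-frequency part} is $P_\infty=N_\infty/D_\infty$. Define
$\mu_\infty\in(0,1]$ by
\begin{equation}\label{eq_mu}
\frac1{\mu_\infty}=\inf\{\|\Gamma L\|_\infty:
L\in H^\infty(\mD)^{1\times2},\ L\Gamma=1\}.
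\end{equation}
The rows $L=(L_1,L_2)$ with $L_2\not\equiv0$ are dense among those
allowed here, and for them $\Gamma L=H(P_\infty,-L_1/L_2)$. So
$\mu_\infty=\sup_C\mu_{P_\infty,C}$. If $P_\infty$ is constant, then
$\mu_\infty=1$.

\subsection{The perturbed plants}

\begin{definition}\label{def_instance}
An {\em instance} consists of a positive integer $B$, written in unary,
and a function
$$
\Delta(s)=\frac1{1+\theta s}\sum_k a_ke^{-\tau_ks},
$$
given by finitely many $a_k\in\mQ^2$ and $\tau_k,\theta\in\mQ$, written
in binary. We require:
\begin{itemize}
\item[(H1)] $\sum_k|a_k|\leq B$, $\;0\leq\tau_k\leq B$, and
$0<\theta\leq1$.
\item[(H2)] $G:=G_0+\Delta=(N,D)^\top$ has no zeros in $\Cp$,
$D\not\equiv0$, and $|G(i\omega)|\geq1/B$ for all $\omega\in\mR$.
\end{itemize}
We write $P=N/D$, and denote the length of the instance by $n$.
\end{definition}

On $\Cp$ we have
\begin{equation}\label{eq_Delta}
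|\Delta(s)|\leq\frac{B}{|1+\theta s|},\qquad|\Delta'(s)|\leq2B^2.
\end{equation}
In particular $\inf_{\Cp}|G|>0$, so $N,D$ are coprime by the corona
theorem. Set
$$
\kappa=\sup_{\omega\in\mR}\sin\angle(G_0(i\omega),G(i\omega)),\qquad
f(\omega)=\frac{G_0(i\omega)^*G(i\omega)}{|G_0(i\omega)|^2}.
$$
Then $f(\omega)\to1$ as $|\omega|\to\infty$. If $f$ has no zeros, let
$\iota$ be its winding number as $\omega$ decreases from $+\infty$ to
$-\infty$. This direction corresponds to the positive orientation of $\mT$.

\begin{proposition}\label{prop_formula}
For every instance, $d_\nu^\infty(P_0,P)=\kappa$ if $f$ has no zeros and
$\iota=0$. Otherwise $d_\nu^\infty(P_0,P)=1$.
\end{proposition}
\begin{proof}
Let $o_0,o$ be outer functions with boundary moduli $1/|G_0|$, $1/|G|$.
They are invertible in $H^\infty$, and $o_0G_0$, $oG$ are normalized. The
norm in Definition~\ref{def_nu} is therefore $\kappa$. In the open half
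plane,
$$
(o_0G_0)^*(oG)=\overline{o_0}\,o\,|G_0|^2\cdot
\Big(1+\frac{G_0^*\Delta}{|G_0|^2}\Big).
$$
Transplant this identity to $\mD$. The first factor is continuous, bounded
and bounded away from $0$ on all of $\mD$, so it has winding number $0$ on
each circle. The second extends continuously to $\overline\mD$, with
boundary values $f$. The claim follows.
\end{proof}

\begin{remark}
The boundary function of $(o_0G_0)^*(oG)$ is $fo/o_0$. Its Toeplitz
operator $T_fT_{o/o_0}$ is Fredholm of index $0$ exactly when $f$ has no
zeros and $\iota=0$. So our results also hold for the Toeplitz version of
the $\nu$-metric that was proposed in \cite{Vin} and is recalled in
\cite{Sas}.
\end{remark}

\subsection{The decision problem}

\begin{definition}
Fix $\delta\in(0,1)$. The problem $\Nu(\delta)$ is: given an instance with
$\kappa\leq\delta$, decide whether $d_\nu^\infty(P_0,P)\leq\delta$ (yes)
or $d_\nu^\infty(P_0,P)=1$ (no).
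\end{definition}

The conditions (H1), (H2) and $\kappa\leq\delta$ are promises. An
algorithm has to be correct only when they hold, and a reduction has to
produce inputs for which they hold. By Proposition~\ref{prop_formula}, the
answer is yes exactly when $\iota=0$.

A language is in $\CP$ if it is the zero set of a difference of two $\SP$
functions; see \cite{FFK}. A $k$-CNF formula is a conjunction of clauses
with at most $k$ literals each. For such a formula $\Phi(x_1,\dots,x_v)$,
put
$$
\gap(\Phi)=\sum_{x\in\{0,1\}^v\text{ satisfying }\Phi}(-1)^{x_1}.
$$
Deciding whether $\gap(\Phi)=0$ for a $3$-CNF formula is $\CP$-complete:
let the bit $x_1$ select one of two nondeterministic machines, and apply
the parsimonious Cook--Levin reduction.

If this problem belongs to the polynomial hierarchy $\mathsf{PH}$, then
$\mathsf{PH}$ collapses. Indeed $\mathsf{PH}\subset\mathsf{P}^{\SP}$ by
Toda's theorem \cite{Tod}, and $\mathsf{P}^{\SP}\subset\NP^{\CP}$, because
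the answers to the queries can be guessed and then checked.

The {\em strong exponential time hypothesis} (SETH) \cite{ImpPat} says that
for every $\epsilon>0$ there is a $k$ such that satisfiability of $k$-CNF
formulas $\Phi$ in $v$ variables cannot be decided in time
$2^{(1-\epsilon)v}|\Phi|^{O(1)}$. Here $|\Phi|\geq v$ is the length of
$\Phi$.

\section{The complexity of the $\nu$-metric for delay plants}
\label{sec_main}

Throughout, $\gamma:=\delta/\sqrt{1-\delta^2}$. The letters $c_0,C_0$
denote positive rational constants, respectively small and large, which
depend only on $G_0,T,\delta$ and may change from line to line. Finite
data that depend only on $G_0,T,\delta$ are built into our algorithms.

\subsection{The frequency sweep}

We first record what the classical sampling method gives.

\begin{proposition}\label{prop_sweep}
For every $\delta\in(0,1)$, the problem $\Nu(\delta)$ is in $\CP$, and it
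can be solved in time $\theta^{-1}n^{O(1)}$.
\end{proposition}
\begin{proof}
Since $\kappa\leq\delta$, we have
\begin{equation}\label{eq_f_lower}
|f|\geq\sqrt{1-\delta^2}\,|G|/|G_0|\geq c_0/B.
\end{equation}
By \eqref{eq_Delta}, $|f'|\leq C_0B^2$, and $|f(\omega)-1|\leq1/4$ for
$|\omega|\geq C_0B/\theta$. Divide the interval
$|\omega|\leq C_0B/\theta$ into $O(B^4/\theta)$ equal parts, on each of
which $f$ varies by at most $c_0/(4B)$. At each grid point, compute a
Gaussian rational within $c_0/(4B)$ of $f$. Each evaluation takes
polynomial time.

The polygon through these values stays within $c_0/(2B)$ of $f$, and its
ends lie in the right half plane. After we join its ends, it has winding
number $\iota$. This number is the sum over the edges of their signed
crossings of the negative real axis, where a vertex on the real axis
counts as lying above it. Each summand is $0$ or $\pm1$, and is computable
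in polynomial time from the number of the edge. So $\iota$ is a difference
of two $\SP$ functions, and direct summation takes the stated time.
\end{proof}

\subsection{The optimal controller of the high-frequency part}

We use the following classical facts about Nehari's problem; see
\cite{Por} and \cite[Chapters~1 and~7]{Pel}. Let $\varphi\notin H^\infty$
be rational without poles on $\mT$. Then $\varphi$ has a unique nearest
point $\psi\in H^\infty$ in the norm of $L^\infty(\mT)$. This $\psi$ is
rational, and on $\mT$ the error $\varphi-\psi$ has constant modulus and
negative winding number. The reduction of the optimal margin to Nehari's
problem goes back to Glover and McFarlane \cite{GloMcF}.

Let $A_\mR(\mD)$ denote the algebra of disk algebra functions with real
Taylor coefficients. Note that $\mQ[z]$ is dense in it.

\begin{lemma}\label{lemma_Nehari}
Let $\sigma:=\sqrt{\mu_\infty^{-2}-1}$.
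\begin{enumerate}
\item There is an $L_\infty\in A_\mR(\mD)^{1\times2}$ with
$L_\infty\Gamma=1$, and $|L_\infty||\Gamma|=1/\mu_\infty$ on $\mT$.
\item If $\mu_\infty<1$, then there are an integer $m\geq1$ and an
$X_0\in A_\mR(\mD)^2$ such that $\det(\Gamma,X_0)$ has no zeros in
$\overline\mD$, and
$$
z^m\,\Gamma^*X_0=\sigma\,|\det(\Gamma,X_0)|\quad\text{on }\mT.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
By the Fej\'er--Riesz theorem, there is a real polynomial $o$ without
zeros in $\overline\mD$ such that $|o|=|\Gamma|$ on $\mT$. Put
$\Gamma_1=\Gamma/o$. The Euclidean algorithm gives a rational
$U\in A_\mR(\mD)^2$ with $\det(\Gamma_1,U)=1$. The rows $L$ in
\eqref{eq_mu} are precisely those given by
$$
Lx=o^{-1}\det(x,U-\psi\Gamma_1)\qquad(\psi\in H^\infty).
$$
Let $\varphi=\Gamma_1^*U$ on $\mT$. This is a rational function with real
coefficients, and
$$
|L|^2|\Gamma|^2=|U-\psi\Gamma_1|^2=1+|\varphi-\psi|^2\quad\text{on }\mT.
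$$
Hence $\dist(\varphi,H^\infty)=\sigma$. Take $\psi$ to be the nearest
point. It is rational, and by uniqueness it has real coefficients. Also
$|\varphi-\psi|=\sigma$ on $\mT$. This proves (1).

Now let $\sigma>0$, and let $-m$ be the winding number of $\varphi-\psi$.
Then $z^m(\varphi-\psi)=\pm\sigma e^{i\alpha}$, where $\alpha$ is a smooth,
real, odd function of $\arg z$. There is a function in $A_\mR(\mD)$ whose
imaginary part on $\mT$ is $-\alpha$. Its exponential, with the
appropriate sign, is an invertible $a\in A_\mR(\mD)$ such that
$az^m(\varphi-\psi)=\sigma|a|$. Set $X_0=oa(U-\psi\Gamma_1)$. Then
$\det(\Gamma,X_0)=o^2a$, and $z^m\Gamma^*X_0=\sigma|o|^2|a|$ on $\mT$.
\end{proof}

Part (1) will give the upper bound, and part (2) the lower bound.

\subsection{Radii above $\mu_\infty$}\label{subsec_above}

We shall take $\Delta=uY$, where the vector $Y$ is fixed and the scalar $u$
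encodes a formula. The function $u$ contains small advances as well as
small delays, which lets it turn in both directions. The factor $z^m$ in
Lemma~\ref{lemma_Nehari} supplies a delay that absorbs these advances.

For $K\geq2$, set
$$
\calW_K=\{w\in\mC:\re w\geq0\text{ or }|w|\geq K\}.
$$
Note that $|1+w|\geq1$ on $\calW_K$.

\begin{lemma}\label{lemma_direction}
Let $\mu_\infty<\delta<1$. There are rational numbers $K\geq2$, $R\geq1$,
$\epsilon_0\in(0,1/2]$, and a function $Y(s)=e^{-mTs}X(e^{-Ts})$ with
$m\geq1$ and $X\in\mQ[z]^2$, with the following properties.
\begin{enumerate}
\item If $u:\Cp\to\mC$ satisfies $|u(s)|\leq\epsilon_0$ for $|s|\leq R$,
then $G_0+uY$ has no zeros in $\Cp$, and its second entry is not
identically zero.
\item Let $\omega\in\mR$ and $w\in\mC$. Suppose either that
$|w|\leq\epsilon_0$, or that $|\omega|\geq R$ and
$\dist(w,\calW_K)\leq\epsilon_0$. Then at $s=i\omega$,
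$$
\sin\angle(G_0,G_0+wY)\leq\delta,\qquad
\re\frac{G_0^*(G_0+wY)}{(1+w)|G_0|^2}\geq\epsilon_0.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\xi=G_0^*Y/|G_0|^2$ and $\zeta=\det(G_0,Y)/|G_0|^2$. The
inequalities in (2) read
\begin{equation}\label{eq_two}
\Big|\frac{\zeta w}{1+\xi w}\Big|\leq\gamma,\qquad
\re\frac{1+\xi w}{1+w}\geq\epsilon_0.
\end{equation}
Take $m$ and $X_0$ from Lemma~\ref{lemma_Nehari}, and consider first, for
$z\in\mT$, the values
$$
\xi_0=z^m\Gamma^*X_0/|\Gamma|^2,\qquad
\zeta_0=z^m\det(\Gamma,X_0)/|\Gamma|^2.
$$
We have $\xi_0>0$ and $|\zeta_0|=\xi_0/\sigma$. The assumption
$\delta>\mu_\infty$ says exactly that $1/\sigma<\gamma$.

If $\re w\geq0$, then $|\xi_0w|\leq|1+\xi_0w|$, and
$$
\re\big((1+\xi_0w)(1+\overline w)\big)
=1+(1+\xi_0)\re w+\xi_0|w|^2>0.
$$
As $w\to\infty$, the two fractions in \eqref{eq_two}, formed with
$\xi_0,\zeta_0$, tend to $\zeta_0/\xi_0$ and $\xi_0$ uniformly on $\mT$.
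So we can choose $K$ such that on the set
$$
\{(\xi_0(z),\zeta_0(z),w):z\in\mT,\ w\in\calW_K\cup\{\infty\}\}
$$
the first fraction has modulus less than $\gamma$, and the second has
positive real part. This set is compact when $w$ ranges over the Riemann
sphere, and both fractions are continuous near it. Thus, for all small
$\epsilon_0$, \eqref{eq_two} holds on a fixed neighbourhood of it.

Choose $X\in\mQ[z]^2$ close to $X_0$ on $\overline\mD$, then $R$ large,
and then $\epsilon_0$ small. By \eqref{eq_asymptotic}, we obtain (2) for
$|\omega|\geq R$. We also obtain $\det(G_0(s),X(e^{-Ts}))\neq0$ for
$s\in\Cp$ with $|s|\geq R$. At these points $G_0$ and $Y$ are linearly
independent, and so $G_0+uY\neq0$.

The remaining assertions concern only $|w|\leq\epsilon_0$ or
$|u(s)|\leq\epsilon_0$. They hold after $\epsilon_0$ is decreased, because
$Y$ is bounded, $|G_0|$ is bounded below, and $D_0$ is nonzero at some
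point of $\Cp$ with $|s|\leq R$.
\end{proof}

Next we build a curve in $\calW_K$ with one loop for each satisfying
assignment. Fix integers $k\geq3$ and $q\geq1$, and put $\beta=2^q+2$. Let
$\Phi$ be a $k$-CNF formula in $v$ variables, and let $r=\lceil v/q\rceil$.
After adding variables that are forced to be $0$ by unit clauses, we can
arrange the variables in $r$ blocks of size $q$, with $x_1$ in the first.

Call the digits $0$ and $\beta-1$ {\em forbidden}, and identify the
{\em allowed} digits $1,\dots,\beta-2$ with $\{0,1\}^q$. For $t\in\mR$ and
$1\leq j\leq r$, let $d_j(t)=\lfloor\beta^jt\rfloor\bmod\beta$. These
digits are constant on each {\em cell} $\beta^{-r}[l,l+1)$, $l\in\mZ$. A
cell is {\em satisfying} if its $r$ digits are allowed and, read as values
of the $r$ blocks, satisfy $\Phi$. The {\em middle} of the cell is
$\beta^{-r}[l+\frac14,l+\frac34]$.

For $S\subset\{0,\dots,\beta-1\}$, define
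$$
E_S(x)=\begin{cases}
\min\{1,\beta\dist(\beta x,\mZ)\}&
\text{if }\lfloor\beta x\rfloor\bmod\beta\in S,\\
0&\text{otherwise}.
\end{cases}
$$
This function is $1$-periodic and $\beta^2$-Lipschitz, with values in
$[0,1]$. For a literal $y$, let $j(y)$ be its block, and let $S(y)$ be the
set of allowed digits that make $y$ false. Put
$$
V(t)=\sum_{j=1}^rE_{\{0,\beta-1\}}(\beta^{j-1}t)
+\sum_{\text{clauses }\mathcal C}\ \prod_{y\in\mathcal C}
E_{S(y)}(\beta^{j(y)-1}t).
$$
Let $E=E_{S(x_1)}-E_{S(\neg x_1)}$. Let $\alpha$ be the $1$-periodic
function that is $0$ on $[0,\frac14]$, is $2\pi$ on $[\frac34,1)$, and is
affine in between. Then $\cos\alpha$ and $\sin\alpha$ are Lipschitz on
$\mR$. Finally set
\begin{align*}
F(t)&=2V(t)+\cos\alpha(\beta^rt)+iE(t)\sin\alpha(\beta^rt),\\
\chi(t)&=\min\{1,\beta\dist(t,\mR\setminus(1,2))\},\\
g(t)&=K\chi(t)F(t)+K\chi(-t)\overline{F(-t)}.
\end{align*}

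\begin{lemma}\label{lemma_curve}
The function $g$ is continuous, vanishes unless $1<|t|<2$, and takes values
in $\calW_K$. As $t$ increases, $1+g$ has winding number $2\gap(\Phi)$.
\end{lemma}
\begin{proof}
Let $t$ lie in the middle of a cell. If $\dist(\beta^jt,\mZ)\geq1/\beta$,
then $E_S(\beta^{j-1}t)$ is exactly the indicator of $d_j(t)\in S$. This
condition holds for $j=r$, since $\beta\geq4$. For $j<r$, it holds
whenever $d_{j+1}(t)$ is allowed.

Thus if some digit is forbidden, the last forbidden digit contributes $1$
to $V(t)$. If no digit is forbidden, $V(t)$ is the number of violated
clauses, and $E(t)=(-1)^{x_1}$. As all terms of $V$ are nonnegative, we
conclude the following.
\begin{itemize}
\item On the middle of a satisfying cell,
$F(t)=\exp(i(-1)^{x_1}\alpha(\beta^rt))$.
\item On the middle of any other cell, $\re F\geq2-1=1$.
\item Outside the middles, $F=2V+1\geq1$.
\end{itemize}
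The satisfying cells in $[1,2]$ correspond bijectively to the satisfying
assignments. Their first digit is allowed, so $\chi=1$ on them. Therefore,
for $t\geq0$, we have $\re g\geq0$ except on the middles of these cells.
On each such middle, $1+g$ runs once round the circle with centre $1$ and
radius $K$, starting at $1+K$, with orientation $(-1)^{x_1}$. So the half
line $t\geq0$ contributes $\gap(\Phi)$. The other half line contributes the
same, since $g(-t)=\overline{g(t)}$.
\end{proof}

The curve may have exponentially many loops, but it is a short sum of
short products of Lipschitz functions of the variables $\beta^jt$. This
allows it to be realized with polynomially many delays.

\begin{proposition}\label{prop_reduction}
Let $\mu_\infty<\delta<1$, and fix $k\geq3$ and $q\geq1$. From a $k$-CNF
formula $\Phi$ in $v$ variables, one can compute in polynomial time an
instance with
$$
\kappa\leq\delta,\qquad|f|\geq\epsilon_0/2,\qquad\iota=-2\gap(\Phi),\qquad
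\theta^{-1}\leq(2^q+2)^{v/q}\,|\Phi|^{O(1)}.
$$
\end{proposition}
\begin{proof}
Take $K,R,\epsilon_0,Y$ from Lemma~\ref{lemma_direction}. In this proof,
``polynomial'' means polynomial in $|\Phi|$.

\smallskip\noindent{\em Step 1: a trigonometric polynomial.}
Let $r'$ be the number of clauses. Then $|g|\leq A:=K(2r+2r'+1)$. Choose an
integer $Q\geq8\pi A/\epsilon_0$ of polynomial magnitude. Let $g_Q$ and
$\chi_Q$ be the $Q^2$-periodizations of $g$ and $\chi$. The translates have
disjoint supports, so $|g_Q|\leq A$. As $F$ is $1$-periodic,
$$
g_Q(t)=K\chi_Q(t)F(t)+\overline{K\chi_Q(-t)F(-t)}.
$$

The function $K\chi_QF$ is a linear combination of $r+r'+2$ products, with
coefficients of modulus at most $2K$. Each product has at most $k+1$
factors. Each factor is a $1$-periodic function of modulus at most $1$,
with polynomially bounded Lipschitz constant, evaluated at $t/Q^2$ or at
$\beta^jt$ for some $0\leq j\leq r$.

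Replace each factor by its Fej\'er mean of degree $J$. This preserves the
bound $1$, and the error is $O(J^{-1}\log J)$ times the Lipschitz constant.
So a polynomially bounded $J$ gives an approximation of $K\chi_QF$ within
$\epsilon_0/8$ on $\mR$. On multiplying out, it becomes
$\sum_lc_l'e^{2\pi i\lambda_lt}$, with at most $(r+r'+2)(2J+1)^{k+1}$
terms, where
$$
|c_l'|\leq2K,\qquad\lambda_l\in Q^{-2}\mZ,\qquad
|\lambda_l|\leq\Lambda:=(k+1)J\beta^r.
$$
The coefficients $2\re c_l'$ then give an approximation of $g_Q$ within
$\epsilon_0/4$. They are needed only to inverse polynomial accuracy, so
Riemann sums for the Fourier coefficients of the factors suffice. We obtain
in polynomial time rational numbers $c_l$, with $\sum_l|c_l|$ polynomially
bounded, such that
$$
p(t):=\sum_lc_le^{2\pi i\lambda_lt}\quad\text{satisfies}\quad
\sup_{\mR}|p-g_Q|\leq\epsilon_0/2.
$$

\smallskip\noindent{\em Step 2: the lag removes all periods but one.}
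Choose $\eta>0$, with $1/\eta$ a polynomially bounded integer, such that
$$
\eta\leq T/2,\qquad\eta R\leq1,\qquad
(e^{\eta R}-1)\sum_l|c_l|\leq\epsilon_0/2.
$$
Set $h=\eta/\Lambda$, $\theta=h/Q$, and
$$
u(s)=\frac1{1+\theta s}\sum_lc_le^{\lambda_lhs}.
$$
Then $\theta\leq1$, and $\theta^{-1}$ satisfies the stated bound. With
$t=h\omega/(2\pi)$, we have $u(i\omega)=p(t)/(1+2\pi it/Q)$. We claim that
\begin{equation}\label{eq_u}
|u(i\omega)-g(t)|\leq\epsilon_0\qquad(\omega\in\mR).
\end{equation}
Replacing $p$ by $g_Q$ costs at most $\epsilon_0/2$. If $|t|\leq Q^2/2$,
then $g_Q(t)=g(t)$, which vanishes for $|t|\geq2$; so the remaining error
is at most $4\pi A/Q\leq\epsilon_0/2$. If $|t|>Q^2/2$, then $g(t)=0$, and
the remaining error is at most $A/(\pi Q)\leq\epsilon_0/2$. This proves
\eqref{eq_u}.

Moreover, as $g_Q(0)=0$, for $s\in\Cp$ with $|s|\leq R$ we have
\begin{equation}\label{eq_u_small}
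|u(s)|\leq|p(0)|+(e^{\eta R}-1)\sum_l|c_l|\leq\epsilon_0.
\end{equation}

\smallskip\noindent{\em Step 3: the instance.}
Let $\Delta=uY$. Its delays are the rational numbers $(m+j)T-\lambda_lh$,
where $0\leq j\leq\deg X$. They are positive and bounded, because $m\geq1$
and $|\lambda_lh|\leq T/2$. All data have polynomial length.

By \eqref{eq_u_small} and Lemma~\ref{lemma_direction}(1), $G$ has no zeros
in $\Cp$, and $D\not\equiv0$. By \eqref{eq_u}, \eqref{eq_u_small} and
Lemma~\ref{lemma_curve}, we can apply Lemma~\ref{lemma_direction}(2) with
$w=u(i\omega)$ at every frequency. Hence $\kappa\leq\delta$, and
\begin{equation}\label{eq_ratio}
\re\frac{f(\omega)}{1+u(i\omega)}\geq\epsilon_0\qquad(\omega\in\mR).
\end{equation}
Since $|1+g|\geq1$, \eqref{eq_u} gives $|1+u(i\omega)|\geq1/2$. So
$|f|\geq\epsilon_0/2$, and $|G|\geq|f||G_0|\geq c_0$ on the imaginary axis.
Thus (H1) and (H2) hold with a polynomially bounded $B$.

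The three curves $f$, $1+u(i\omega)$ and $1+g(h\omega/(2\pi))$ tend to $1$
at infinity. By \eqref{eq_ratio} and \eqref{eq_u}, they have the same
winding number. Since $\iota$ is measured with $\omega$ decreasing,
Lemma~\ref{lemma_curve} gives $\iota=-2\gap(\Phi)$.
\end{proof}

\subsection{Radii below $\mu_\infty$}

Below the threshold, the index is a count of zeros minus a fixed constant.
The large cancellations used above are then impossible.

We need the pointwise estimate that underlies Vinnicombe's robustness
theorem. Let $L$ be a row vector. Suppose that, at some frequency,
$\sin\angle(G_0,G)\leq\delta$ and $|LG_0|\geq\delta_1|L||G_0|$, where
$\delta<\delta_1\leq1$. Then
\begin{equation}\label{eq_pointwise}
|LG-fLG_0|\leq\lambda\,|fLG_0|,\qquad
\lambda:=\gamma\sqrt{1-\delta_1^2}/\delta_1<1.
\end{equation}
Indeed, $G-fG_0$ is orthogonal to $G_0$ and has norm at most
$\gamma|f||G_0|$, while the norm of $L$ on the orthogonal complement of
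$G_0$ is $(|L|^2-|LG_0|^2/|G_0|^2)^{1/2}$.

\begin{lemma}\label{lemma_zeros}
Let $0<\delta<\mu_\infty$. There are a row $L\in\calA^{1\times2}$ and an
integer $\ell\geq0$ such that, for every instance with $\kappa\leq\delta$,
the function $\Psi=LG$ has the following properties:
\begin{enumerate}
\item $|\Psi(i\omega)|\geq c_0/B$ for $\omega\in\mR$, and
$|\Psi(s)-1|\leq1/2$ for $s\in\Cp$ with $|s|\geq C_0B/\theta$.
\item $\Psi$ has exactly $\ell+\iota$ zeros in $\Cp$, counted with
multiplicity.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\epsilon>0$ be small, and take $L_\infty$ from
Lemma~\ref{lemma_Nehari}. Let $\chi_0:\mR\to[0,1]$ be continuous, even and
compactly supported, and consider
$$
\widehat L(\omega)=(1-\chi_0(\omega))L_\infty(e^{-iT\omega})
+\chi_0(\omega)\frac{G_0(i\omega)^*}{|G_0(i\omega)|^2}.
$$
If $\chi_0=1$ on a long enough interval about $0$, then
\eqref{eq_asymptotic} and convexity give
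$$
|\widehat LG_0-1|<\epsilon,\qquad
|\widehat L||G_0|<1/\mu_\infty+\epsilon.
$$

The difference $\widehat L(\omega)-L_\infty(e^{-iT\omega})$ is continuous,
compactly supported and conjugate symmetric. It can therefore be uniformly
approximated by $L''(b(i\omega))$, where $L''$ is a row of Laurent
polynomials over $\mQ$ with $L''(1)=0$. Approximate $L_\infty$ on
$\overline\mD$ by a row $L'$ over $\mQ[z]$. Choose $\ell$ so that
$b^\ell L''(b)$ is a polynomial in $b$, and set
$$
L(s)=b(s)^\ell\big(L'(e^{-Ts})+L''(b(s))\big)\in\calA^{1\times2}.
$$
Fix $\delta_1\in(\delta,\mu_\infty)$. If $\epsilon$ and the approximation
errors are small, then
$$
|b^{-\ell}LG_0-1|\leq1/4,\qquad|LG_0|\geq\delta_1|L||G_0|
\quad\text{on }i\mR,
$$
and $|LG_0-1|\leq1/4$ for large $|s|$ in $\Cp$. Now (1) follows from
\eqref{eq_pointwise}, \eqref{eq_f_lower} and \eqref{eq_Delta}.

By \eqref{eq_pointwise}, on $i\mR$ we can write
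$$
\Psi=f\,b^\ell\cdot(b^{-\ell}LG_0)\cdot(1+e_1),\qquad|e_1|\leq\lambda<1.
$$
The last two factors have positive real part, so their product avoids
$(-\infty,0]$. The factor $fb^\ell$ tends to $1$ at infinity and has
winding number $\iota+\ell$. On large semicircles, $\re\Psi\geq1/2$. The
argument principle on a large half disk now gives (2).
\end{proof}

\begin{proposition}\label{prop_below}
If $0<\delta<\mu_\infty$, then $\Nu(\delta)$ can be solved in polynomial
time with two queries to an $\NP$ oracle.
\end{proposition}
\begin{proof}
By Lemma~\ref{lemma_zeros}, $\iota=0$ exactly when $\Psi$ has at least
$\ell$ zeros but does not have at least $\ell+1$. So it suffices to give,
for each fixed $j\geq1$, a polynomial certificate that $\Psi$ has at least
$j$ zeros. Fix $c_0\leq1/2$ as in that lemma, and transplant $\Psi$ to the
disk by setting $\widetilde\Psi=\Psi\circ b^{-1}$.

A certificate is a list of distinct Gaussian rationals
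$z_1,\dots,z_j\in\mD$ of polynomial length. Let $p$ be the polynomial of
degree less than $j$ that interpolates $\widetilde\Psi$ at these points,
and let $\|p\|_1$ be the sum of the moduli of its coefficients. The
verifier computes $\|p\|_1$ within $c_0/(4B)$ by Lagrange's formula, and
accepts if the result is at most $c_0/(2B)$. This needs only polynomially
many bits of the values $\widetilde\Psi(z_l)$, and so it takes polynomial
time.

If the verifier accepts, then $|p\circ b|<c_0/B\leq|\Psi|$ on the boundary
of every large half disk. The function $\Psi-p\circ b$ has at least $j$
zeros inside. By Rouch\'e's theorem, so does $\Psi$.

Conversely, suppose that $\widetilde\Psi$ has zeros $w_1,\dots,w_j$,
counted with multiplicity. On $\Cp$ we have $|\Psi|\leq C_0B$ and
$|\Psi'|\leq C_0B^2$. By Lemma~\ref{lemma_zeros}(1), each zero $s$ of
$\Psi$ has $\re s\geq c_0/(C_0B^3)$ and $|s|\leq C_0B/\theta$. Since
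$1-|b(s)|^2=4\re s/|1+s|^2$, it follows that $|w_l|\leq1-2^{-n_1}$, where
$n_1$ is a fixed polynomial in $n$. Write
$\widetilde\Psi=\Psi_1\prod_l(z-w_l)$. By the maximum principle,
$\|\Psi_1\|_\infty\leq C_0B\,2^{jn_1}$.

For $n_2>n_1$, choose distinct Gaussian rationals $z_l$ of length $O(n_2)$
with $|z_l-w_l|\leq2^{-n_2}$. The function
$$
\Psi_2=\Psi_1\cdot\Big(\prod_l(z-w_l)-\prod_l(z-z_l)\Big)
$$
agrees with $\widetilde\Psi$ at the $z_l$, and
$\|\Psi_2\|_\infty\leq j2^{j-n_2}\|\Psi_1\|_\infty$. By Cauchy's formula,
its divided differences at these points have modulus at most
$2^{j(n_1+1)}\|\Psi_2\|_\infty$. Newton's interpolation formula now gives
$\|p\|_1\leq c_0/(4B)$ for a polynomially bounded $n_2$. So the verifier
accepts.
\end{proof}

\subsection{The threshold}

We can now collect the results.

\begin{theorem}\label{thm_main}
Let $P_0$ be a nominal plant as in Subsection~\ref{subsec_nominal}, and fix
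$\delta\in(0,1)$. The problem $\Nu(\delta)$ can be solved in time
$\theta^{-1}n^{O(1)}$. Moreover:
\begin{enumerate}
\item If $\delta<\mu_\infty$, it can be solved in polynomial time with two
$\NP$ queries.
\item If $\delta>\mu_\infty$, it is $\CP$-complete under polynomial-time
many-one reductions.
\item If $\delta>\mu_\infty$ and SETH holds, there is no $\epsilon>0$ for
which it can be solved in time $\theta^{-(1-\epsilon)}n^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The running time is given by Proposition~\ref{prop_sweep}, and (1) is
Proposition~\ref{prop_below}. Part (2) follows from
Proposition~\ref{prop_sweep} and from Proposition~\ref{prop_reduction} with
$k=3$ and $q=1$.

For (3), suppose that such an algorithm exists for some
$\epsilon\in(0,1)$. Choose $q$ so large that
$(1-\epsilon)q^{-1}\log_2(2^q+2)\leq1-\epsilon/2$. Given a $k$-CNF formula,
adjoin a new variable $x_1$ and the clause $\neg x_1$. For the resulting
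formula $\Phi$, the number $\gap(\Phi)$ counts the satisfying assignments.
By Proposition~\ref{prop_reduction}, we can then decide satisfiability in
time $2^{(1-\epsilon/2)v}|\Phi|^{O(1)}$, for every fixed $k\geq3$. This
contradicts SETH.
\end{proof}

The theorem also determines how well the distance can be approximated when
no bound on $\kappa$ is promised.

\begin{corollary}\label{cor_approx}
Fix $P_0$ as in Subsection~\ref{subsec_nominal}, and consider all instances
in the sense of Definition~\ref{def_instance}.
\begin{enumerate}
\item For each fixed $\epsilon>0$, one can compute $d_\nu^\infty(P_0,P)$
within $(1-\mu_\infty)/2+\epsilon$ in polynomial time with an $\NP$ oracle.
\item If $0<\epsilon<(1-\mu_\infty)/2$, computing it within
$(1-\mu_\infty)/2-\epsilon$ is $\CP$-hard. Unless $\mathsf{PH}$ collapses,
this cannot be done in polynomial time with any oracle from $\mathsf{PH}$.
\end{enumerate}
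\end{corollary}
\begin{proof}
(1) We may assume that $\epsilon<\mu_\infty$. The function
$\omega\mapsto\sin\angle(G_0(i\omega),G(i\omega))$ is $C_0B^3$-Lipschitz,
and it is at most $\epsilon/8$ for $|\omega|\geq C_0B/(\epsilon\theta)$.
So $\NP$ queries which guess a grid frequency produce a number
$\widetilde\kappa$ within $\epsilon/4$ of $\kappa$. Fix a rational
$\delta_0\in(\mu_\infty-3\epsilon/4,\mu_\infty-\epsilon/4)$.

If $\widetilde\kappa\leq\delta_0$, apply Theorem~\ref{thm_main}(1) with
$\delta=\delta_0+\epsilon/4$, and output $\widetilde\kappa$ or $1$
according to the answer. Otherwise
$d_\nu^\infty(P_0,P)\in[\mu_\infty-\epsilon,1]$, and we output a fixed
rational number within $\epsilon/2$ of the midpoint of this interval.

(2) Take $\delta=\mu_\infty+\epsilon$. The approximation is at most
$(1+\mu_\infty)/2$ on yes instances of $\Nu(\delta)$, and at least
$(1+\mu_\infty)/2+\epsilon$ on no instances. Now apply
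Theorem~\ref{thm_main}(2).
\end{proof}

\begin{remark}
Every controller $C$ that stabilizes $P_0$ has
$\mu_{P_0,C}\leq\mu_\infty$. To see this, write $H(P_0,C)=G_0L$, where $L$
is a bounded holomorphic row with $LG_0=1$. A normal limit of the averages
$$
\frac1J\sum_{j=J+1}^{2J}L(s+2\pi ij/T)
$$
is periodic, so it is a bounded holomorphic function of $e^{-Ts}$. By
\eqref{eq_asymptotic}, it is admissible in \eqref{eq_mu} and gives a norm
of at most $1/\mu_{P_0,C}$. Thus the hard range lies beyond every stability
margin of $P_0$, and every radius smaller than such a margin falls under
Theorem~\ref{thm_main}(1).
\end{remark}

\begin{remark}
We have not treated the endpoint $\delta=\mu_\infty$. Also, the binary
encoding of $\theta$ is essential for hardness, since the sweep takes
polynomial time when $1/\theta$ is polynomially bounded.
\end{remark}

\section{An example with one delay}\label{sec_example}

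Let $A_1,A_2\in\mQ[s]$ be coprime, with $A_2$ monic and
$\deg A_1=\deg A_2$, and let $M$ be the leading coefficient of $A_1$.
Consider
$$
P_0(s)=e^{-sT}\frac{A_1(s)}{A_2(s)},\qquad
G_0(s)=\frac1{(s+1)^{\deg A_2}}
\begin{bmatrix}e^{-sT}A_1(s)\\ A_2(s)\end{bmatrix}.
$$
Then $\Gamma=(Mz,1)^\top$, and $|\Gamma|^2=1+M^2$ on $\mT$. If $L\Gamma=1$,
then $L_2(0)=1$, and so $\|L\|_\infty\geq1$. Equality holds for $L=(0,1)$.
Hence
$$
\mu_\infty=\frac1{\sqrt{1+M^2}}.
$$
If the denominator is left unperturbed, no oracle is needed below the
threshold.

\begin{theorem}\label{thm_example}
For this $G_0$, restrict $\Nu(\delta)$ to instances in which the second
entry of $\Delta$ is zero. The restricted problem can be solved in
polynomial time if $0<\delta<(1+M^2)^{-1/2}$, and it is $\CP$-complete if
$(1+M^2)^{-1/2}<\delta<1$.
\end{theorem}
\begin{proof}
Lemma~\ref{lemma_Nehari}(2) holds with $\sigma=|M|$, $m=1$ and
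$X_0=(M/|M|,0)^\top$. We may therefore take $X=X_0$ in
Lemma~\ref{lemma_direction}. The instances of
Proposition~\ref{prop_reduction} are then of the restricted form, which
proves the second claim.

For the first, let $\delta<\delta_1<\mu_\infty$ and $L=(0,1)$. There is a
constant $R$ such that $|LG_0|\geq\delta_1|L||G_0|$ for $|\omega|\geq R$.
Since $LG=LG_0$, \eqref{eq_pointwise} gives $|1/f-1|\leq\lambda<1$ there.
So $\re f\geq1/(1+\lambda)>1/2$ for $|\omega|\geq R$. The sweep in
Proposition~\ref{prop_sweep} can thus be confined to $|\omega|\leq R$,
where it needs only $O(B^3)$ points.
\end{proof}

For Sasane's plant \eqref{eq_example}, with rational $T,a>0$, we have
$M=1$. The threshold is $1/\sqrt2$, and the critical error in
Corollary~\ref{cor_approx} is
$$
\frac12\Big(1-\frac1{\sqrt2}\Big)=0.146\ldots.
$$
The hard plants have the form
$$
P(s)=e^{-sT}\,\frac{s+(s+1)u(s)}{s-a},
$$
with $u$ as in the proof of Proposition~\ref{prop_reduction}. They have the
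same single unstable pole as $P_0$. All their delays lie within $\eta$ of
$T$, and $\eta$ may be taken smaller than any prescribed positive constant.

Finally, take the pure delay $P_0=Me^{-sT}$. Here $\mu_\infty$ is the
margin of the zero controller, so the threshold is the optimal stability
margin of $P_0$ itself. It tends to $0$ as $|M|\to\infty$. Hence, for every
$\delta\in(0,1)$, there is a fixed stable plant $P_0$ for which it is
$\CP$-hard to distinguish $d_\nu^\infty(P_0,P)\leq\delta$ from
$d_\nu^\infty(P_0,P)=1$, even when $P$ is stable.

\begin{thebibliography}{99}

\bibitem{BalSas}
J.A. Ball and A.J. Sasane.
Extension of the $\nu$-metric.
{\em Complex Analysis and Operator Theory}, 6:65--89, 2012.

\bibitem{BurJin}
P. B\"urgisser and G. Jindal.
On the hardness of PosSLP.
arXiv:2307.08008, 2023.

\bibitem{ChoKo}
A.W. Chou and K.-I Ko.
Computational complexity of two-dimensional regions.
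{\em SIAM Journal on Computing}, 24:923--947, 1995.

\bibitem{FFK}
S.A. Fenner, L.J. Fortnow and S.A. Kurtz.
Gap-definable counting classes.
{\em Journal of Computer and System Sciences}, 48:116--148, 1994.

\bibitem{FreSas}
M. Frentz and A. Sasane.
Reformulation of the extension of the $\nu$-metric for $H^\infty$.
arXiv:1210.0402, 2012.

\bibitem{GloMcF}
K. Glover and D. McFarlane.
Robust stabilization of normalized coprime factor plant descriptions with
$H_\infty$-bounded uncertainty.
{\em IEEE Transactions on Automatic Control}, 34:821--830, 1989.

\bibitem{GSR}
M.A. Guerrero, H. Sandberg and C.R. Rojas.
Data-driven estimation of Vinnicombe metric.
arXiv:2603.17545, 2026.

\bibitem{ImpPat}
R. Impagliazzo and R. Paturi.
On the complexity of $k$-SAT.
{\em Journal of Computer and System Sciences}, 62:367--375, 2001.

\bibitem{Pel}
V.V. Peller.
{\em Hankel Operators and Their Applications}.
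Springer, New York, 2003.

\bibitem{Pla}
D.A. Plaisted.
New NP-hard and NP-complete polynomial and integer divisibility problems.
{\em Theoretical Computer Science}, 31:125--138, 1984.

\bibitem{Por}
S.J. Poreda.
A characterization of badly approximable functions.
{\em Transactions of the American Mathematical Society}, 169:249--256, 1972.

\bibitem{Sas}
A. Sasane.
Extension of the $\nu$-metric for stabilizable plants over $H^\infty$.
arXiv:1107.5928, 2011.

\bibitem{Tod}
S. Toda.
PP is as hard as the polynomial-time hierarchy.
{\em SIAM Journal on Computing}, 20:865--877, 1991.

\bibitem{TokOzb}
O. Toker and H. \"Ozbay.
Complexity issues in robust stability of linear delay-differential systems.
{\em Mathematics of Control, Signals, and Systems}, 9:386--400, 1996.

\bibitem{Vin}
G. Vinnicombe.
Frequency domain uncertainty and the graph topology.
{\em IEEE Transactions on Automatic Control}, 38:1371--1383, 1993.

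\end{thebibliography}

\end{document}
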